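# Limits of Redundancy Elimination in Linear-Query Private Computation of High-Rank Polynomials From Coded Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private polynomial computation (PPC) from $n$ noncolluding databases that store $f$ messages under a fixed $[n,k]$ Lagrange code over $\mathbb F_q$. The $\mu$ candidate polynomials include the messages and have degree at most $g$, where $k,g\ge2$ and $K=g(k-1)+1<n$. We determine how far the schemes of Obead, Lin, Rosnes, and Kliewer can be improved within the class of *linear-query* schemes. In this class each database returns linear combinations of candidate evaluations, compressed by any lossless method, and the decoder is arbitrary. Our converses hold for *high-rank* candidate sets, which include almost all sets of up to $\Theta(f^g)$ polynomials. First, as $f$ and $\mu-f$ grow, the capacity of the class tends to $\min\{1-K/n,\ (k/K)(1-k/n)\}$. Second, for systematic encoding with $n\le K+k$ and $\mu\ge f^2/\ln f$, the largest fraction of the limiting download that can be saved is $(k/\nu)^{\mu}f^{\Theta(\mu/f)}+q^{-\Theta(f)}$, where $\nu=n-K+k$. The earlier scheme saves $O(\mu)(k/\nu)^\mu$. Our schemes work for every candidate set.

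## I. Introduction

Private computation lets a user retrieve a function of stored messages while hiding from each database which function it is. Sun and Jafar [2] solved the case of linear functions and replicated storage. PPC for coded storage was introduced by Karpuk [3] and extended to Lagrange encoding by Raviv and Karpuk [4].

Obead *et al.* [1] showed that these rates can be exceeded when the number of candidates is finite. They treat the candidates as virtual messages and remove redundant symbols from the answers. The nonlinear dependence among the candidates is used only in the first round of their protocol. The journal version [5] improves the systematic scheme at low code rates. Zhu *et al.* [6] reach the rate $1-K/n$ by changing the storage, so that different stripes use different interpolation points.

The known outer bounds [1], [5], [7], [8] condition on one candidate after another. Such an argument stops once the messages are determined, which happens after about $f$ candidates if they are close to uniform. There may be order $f^g$ candidates, so these bounds do not tell how much more redundancy can be removed. Joint compression of the later rounds is raised as an open direction in [7].

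In this work, we answer the question for linear-query schemes and high-rank candidate sets.

- **The limiting rate.** For every Lagrange code the limit is $\min\{1-K/n,(k/K)(1-k/n)\}$ (Theorems 1 and 3). The general scheme of [1] tends to the smaller value $(k/K)(1-K/n)$. For $n>K+k$, the rate of [6] is out of reach of the class when all stripes use one code.
- **The finite-size gain.** For systematic encoding and $n\le K+k$, we remove redundancy from about $\mu/f$ rounds (Theorem 2). For $\mu\ge f^2/\ln f$ this multiplies the gain of [1] by $f^{\Theta(\mu/f)}$. A second scheme gains $q^{-\Theta(f)}$. No compression or decoding method in the class does better, up to the constants in these two exponents (Theorem 4 and Corollary 1).

The main new tool is a converse recursion that passes through all $\mu-f$ nonlinear candidates, although together with the messages they carry only $f$ symbols of entropy per position.

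The two restrictions are used in the proofs. Our converses do not cover monomial candidate sets or answers of arbitrary form, and we do not determine the unrestricted PPC capacity.

## II. Definitions and Problem Statement

### A. Notation

We write $[a]=\{1,\dots,a\}$ and $x^+=\max\{x,0\}$. Entropy $\mathsf H$ is in $q$-ary units, and $\chi$ is a fixed nontrivial additive character of $\mathbb F_q$. Throughout, $k,g\ge2$, $q>n$, and
$$K=g(k-1)+1<n,\qquad F=n-K,\qquad \nu=k+F .$$
The parameter $K$ is called $\tilde k$ in [1]. Implied constants depend only on $n$.

### B. System Model

Fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q$ and distinct $\gamma_1,\dots,\gamma_k\in\mathbb F_q$. The data consist of $\beta$ independent *stripes*. Stripe $t$ is a uniformly random vector $\ell_t(z)$ of $f$ polynomials of degree less than $k$. Its message symbols are the vectors $\ell_t(\gamma_i)$, and database $j$ stores $\ell_t(\alpha_j)$. Each message has length $L=k\beta$.

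Database $j$ is *systematic* if $\alpha_j$ is one of the $\gamma_i$. The encoding is systematic if $\gamma_i=\alpha_i$ for all $i\in[k]$.

The candidates are the $f$ coordinate functions and $m=\mu-f\ge1$ further polynomials $\phi_1,\dots,\phi_m$ of degree at most $g$. Their linear span is $P$. For $p\in P$, the polynomial $p(\ell_t(z))$ has degree less than $K$.

The user selects a candidate $\phi$ and sends queries $Q_1,\dots,Q_n$, which are independent of the data. *Privacy* requires that the distribution of each $Q_j$ not depend on $\phi$. *Recovery* requires that the queries and the answers $A_1,\dots,A_n$ determine all $L$ values $\phi(\ell_t(\gamma_i))$.

**Definition 1.** A scheme is *linear-query* if each $Q_j$ specifies a subspace $V_j\subseteq P^\beta$ and $A_j$ is a lossless encoding of the values
$$\sum_{t\in[\beta]}p_t(\ell_t(\alpha_j)),\qquad (p_1,\dots,p_\beta)\in V_j .$$
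Its download is $D=\sum_j\mathsf H(A_j\mid Q_j)$ and its rate is $L/D$. The supremum of the rate over all $\beta$ and all such schemes is $\mathsf C$.

As in [1], the rate is normalized by $L$. The download $D$ is approached by reusing the queries on many blocks of stripes and applying a source code. Thus every dependence within an answer, linear or not, is removed for free. The class contains the $\tau$-sum schemes of [1], the schemes of [3], [4] with query space $P$, and the download of all messages.

### C. High-Rank Candidate Sets

Let $f\ge2g$ and $b=\lfloor f/g\rfloor$. Choose $g$ disjoint blocks of $b$ variables. For a polynomial $\phi$ of degree at most $g$, let $\phi^\circ$ be the sum of its terms that contain one variable from each block. This is a $g$-linear form.

The *analytic rank* of a multilinear form $T$ is $\operatorname{ar}(T)=-\log_q\mathbb E\,\chi(T)$. Lovett [11, Thm. 1.5] proved that $\operatorname{ar}(T+T')\le\operatorname{ar}(T)+\operatorname{ar}(T')$.

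**Definition 2.** The candidate set is *high-rank* if $\operatorname{ar}(\phi^\circ)\ge b/4$ for every nontrivial linear combination $\phi$ of $\phi_1,\dots,\phi_m$.

In particular, the forms $\phi_i^\circ$ are then linearly independent, so $m\le f^g$. We set
$$\rho=b/2^{g+2}=\Theta(f),\qquad \varepsilon=q^{-\rho}.$$

**Lemma 1.** Let $m_0=b\lfloor b/2\rfloor^{g-1}=\Theta(f^g)$. Independent uniformly random polynomials $\phi_1,\dots,\phi_m$ of degree at most $g$ give a high-rank set with probability at least $1-q^{m-m_0}$.

*Proof.* We use a tensor code of the kind studied by Roth [12]. Identify each block with $\mathbb F_{q^b}$ and consider the forms
$$\operatorname{Tr}\Big(x_1\sum_{0\le i_2,\dots,i_g<\lfloor b/2\rfloor}c_{i_2,\dots,i_g}\,x_2^{q^{i_2}}\cdots x_g^{q^{i_g}}\Big),\qquad c_{i_2,\dots,i_g}\in\mathbb F_{q^b}.$$
The mean of $\chi$ on such a form is the probability that the inner sum vanishes. For $c\ne0$, the Schwartz–Zippel lemma bounds this by $(g-1)q^{\lfloor b/2\rfloor-1-b}\le q^{-b/2}$.

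These forms therefore make up an $m_0$-dimensional space whose nonzero elements have analytic rank at least $b/2$. By subadditivity, each coset contains at most one form of analytic rank below $b/4$. A uniform form is of this kind with probability at most $q^{-m_0}$. A union bound over the linear combinations completes the proof. ∎

## III. A PPC Scheme for Arbitrary Lagrange Encoding

**Theorem 1.** For every Lagrange code and every candidate set,
$$\mathsf C\ \ge\ \mathsf R_\infty:=\min\Big\{1-\frac Kn,\ \frac kK\Big(1-\frac kn\Big)\Big\}.$$

The first term is the minimum exactly when $n\le K+k$. In that range the construction is essentially that of [3], [6], and it uses cross-subspace alignment [10]. For systematic encoding with $K\mid n-k$, the second term is also the limit of the scheme in [5].

*Proof.* Define $\xi_i\in\mathbb F_q^n$ for $i\in[k]$ as follows. If $\gamma_i=\alpha_j$, then $\xi_i$ is the $j$-th unit vector. Otherwise $\xi_{i,j}=1/(\alpha_j-\gamma_i)$ for all $j$. Let $\mathcal{RS}_K$ be the Reed–Solomon code of dimension $K$ on the points $\alpha_j$. For $\deg\psi<K$,
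$$\big(\xi_{i,j}\psi(\alpha_j)\big)_j\equiv\psi(\gamma_i)\,\xi_i\pmod{\mathcal{RS}_K}.\tag{1}$$

Let $B\subseteq[k]$. Take any $K+|B|$ databases that include those with $\alpha_j=\gamma_i$, $i\in B$. On these databases the vectors $\xi_i$, $i\in B$, are independent modulo $\mathcal{RS}_K$. Indeed, suppose $w$ of them are not unit vectors. A relation gives a rational function with numerator degree below $K+w$ that vanishes at $K+w$ points. This function is zero, and then so are all coefficients of the relation.

In each round the user draws a fresh uniform $R\in P^\beta$ and assigns a vector $c_t\in\mathbb F_q^n$ to each stripe. Database $j$ receives $(R_t+c_{t,j}\phi)_t$, which is uniform, and returns the corresponding sum. The contribution of $R$ to the answers lies in $\mathcal{RS}_K$.

*Case $n\le K+k$.* Take $\beta=F$ and $k$ rounds. In round $u$ let $c_t=\xi_{t+u}$, with indices modulo $k$. By (1), the user obtains $\phi(\ell_t(\gamma_{t+u}))$ for all $t\in[F]$. The rate is at least $F/n$.

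*Case $n>K+k$.* Take $K$ rounds, $K$ main stripes, and $n-K-k$ extra stripes. Fix $k$ databases that include all systematic ones, and number the other $n-k$ cyclically. In round $u$, main stripe $u$ gets the vector $\sum_i\xi_i$ and the other main stripes get $0$. Extra stripe $t$ gets the unit vector of the database numbered $t+u$.

Exactly $K+k$ databases receive no extra stripe. Their answers reveal the $k$ desired values of main stripe $u$ and the interfering codeword of $\mathcal{RS}_K$. Subtraction then gives one evaluation of $\phi(\ell_t(z))$ for each extra stripe $t$. After $K$ rounds each of these polynomials is known at $K$ distinct points. Hence $L=k(n-k)$ and $D\le nK$. ∎

## IV. Redundancy Elimination for Systematic Lagrange Encoding

In this section the encoding is systematic and $n\le K+k$. We measure the finite-size gain by
$$\Gamma=1-\frac{1-K/n}{\mathsf C},$$
the largest fraction of the download $nL/F$ that can be saved.

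**Theorem 2.** For systematic encoding with $n\le K+k$ and every candidate set, $\Gamma\ge\max\{\Gamma_1,\Gamma_2\}$, where
$$\Gamma_1=\frac1{\nu^\mu}\sum_{\tau=0}^{\mu}k^{\mu-\tau}F^\tau\left[\binom\mu\tau-f\binom\mu{\tau-1}\right]^+,\qquad \Gamma_2=\frac{q^{-fF}}{2\ln q}.$$

For linearly independent candidates, [1, Thm. 2] corresponds to the terms $\tau=0,1$ of $\Gamma_1$. We keep the rate matrix of [1] and the index assignment of [2]. The additional saving comes from the fact that the $\tau$-sums fall into blocks supported on few stripes.

*Proof.* Write the candidates as $\phi^{(1)},\dots,\phi^{(\mu)}$. Let $v$ be the desired index and $\Omega=[\mu]\setminus\{v\}$.

*Queries.* For $u\in[k]$, obtain $\Lambda_u$ from $[n]$ by deleting the systematic databases $u+1,\dots,u+F$, taken modulo $k$. Then $|\Lambda_u|=K$. For $k<u\le\nu$, let $\Lambda_u=[k]$. Every database lies in exactly $k$ of these $\nu$ sets.

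For each *level* $\tau\in\{0,\dots,\mu\}$ and *type* $u\in[\nu]$, create $c_\tau=k^{\mu-\tau}F^\tau$ groups. A group $\mathcal G$ of level $\tau$ owns one stripe $\ell_{\mathcal G,T}$ for each $(\tau-1)$-subset $T$ of $\Omega$. The total number of stripes is
$$\beta=\sum_{\tau\ge1}\nu c_\tau\binom{\mu-1}{\tau-1}=F\nu^\mu .$$
They are matched with the stored stripes by a private uniformly random bijection. For $T\subseteq\Omega$ define
$$N_{\mathcal G,T}=\sum_{w\in T}\phi^{(w)}(\ell_{\mathcal G,T\setminus\{w\}}(z))\quad(|T|=\tau),\qquad \psi_{\mathcal G,T}=\phi^{(v)}(\ell_{\mathcal G,T}(z))\quad(|T|=\tau-1).$$
At level $0$ we have $N_{\mathcal G,\emptyset}=0$.

A group of type $u$ is *active* at the databases in $\Lambda_u$. For $\tau\ge1$, each database has $kc_\tau$ active groups of level $\tau$ and $Fc_{\tau-1}=kc_\tau$ inactive groups of level $\tau-1$. Pair them, using the same pairing at all nonsystematic databases. For each pair $(\mathcal G,\mathcal G')$, database $j$ is asked for the *block*
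$$N_{\mathcal G,T}(\alpha_j)\quad(|T|=\tau),\qquad \psi_{\mathcal G,T}(\alpha_j)+N_{\mathcal G',T}(\alpha_j)\quad(|T|=\tau-1).$$

*Privacy.* Label $\ell_{\mathcal G,T}$ by $T$ and $\ell_{\mathcal G',T}$ by $T\cup\{v\}$. Each $(\tau-1)$-subset of $[\mu]$ now labels one stripe, and the block becomes
$$\sum_{w\in T}\phi^{(w)}(\ell_{T\setminus\{w\}}(\alpha_j)),\qquad T\subseteq[\mu],\ |T|=\tau .$$
This form does not depend on $v$. Different blocks at a database use disjoint stripes. The query is thus a uniformly random injection of a fixed set of labels into $[\beta]$.

*Recovery.* For a group of type at most $k$, each $N_{\mathcal G,T}$ is known at $K$ points and can be interpolated. At a systematic database all inactive groups have such a type. Hence the user learns $\psi_{\mathcal G,T}$ at every systematic database where $\mathcal G$ is active. This settles the groups of type greater than $k$.

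Now let $\mathcal G$ have type $u\le k$, and let $\mathcal G'$ be its partner at the nonsystematic databases. The type of $\mathcal G'$ exceeds $k$, so $N_{\mathcal G',T}$ is known at all $\gamma_i$. Therefore $\psi_{\mathcal G,T}+N_{\mathcal G',T}$ is known at all $K$ databases of $\Lambda_u$. Interpolation and subtraction give every $\psi_{\mathcal G,T}(\gamma_i)$.

*Download.* A block of level $\tau$ has $\binom\mu\tau$ entries and depends on $f\binom\mu{\tau-1}$ stored symbols. Thus
$$D\le nk\sum_{\tau\ge1}c_\tau\min\Big\{\binom\mu\tau,\ f\binom\mu{\tau-1}\Big\}=nk\nu^\mu(1-\Gamma_1)=\frac{nL}F(1-\Gamma_1).$$

*The bound $\Gamma_2$.* In the first case of Theorem 1, an answer symbol is $Y=\sum_{t\in[F]}p_t(\ell_t(\alpha_j))$ with $p$ uniform in $P^F$. Since $P$ contains the coordinate functions, orthogonality gives $\mathbb E_p|\mathbb E\,\chi(Y)|^2=q^{-fF}$. For fixed $p$, Pinsker's inequality gives $\mathsf H(Y)\le1-|\mathbb E\,\chi(Y)|^2/(2\ln q)$. Averaging over $p$ and summing over the symbols proves the claim. ∎

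## V. Numerical Results

Table I uses the parameters $n=5$, $k=g=2$ of [1, Fig. 1], with all $\mu=f(f+3)/2$ monomials as candidates. An entry $x$ corresponds to the achievable rate $0.4/(1-x2^{-\mu})$. For $f=3$ the rate rises from $0.4055$ to $0.4129$.

**Table I.** Gain multiplied by $2^\mu$.

| $f$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| [1, Thm. 2] | 4 | 7 | 11 | 16 | 22 | 29 | 37 |
| $\Gamma_1$ | 4 | 16 | 46 | 296 | 1030 | 9304 | 36106 |

For $n=10$ and $k=g=2$, Theorem 1 gives the rate $8/15$ for every Lagrange code. The general scheme of [1] tends to $7/15$.

## VI. Converse Bounds

**Theorem 3.** For every Lagrange code and high-rank candidate sets, the linear-query capacity satisfies $\mathsf C\le\mathsf R_\infty+o(1)$ as $\min\{f,m\}\to\infty$, uniformly in $q$ and in the code.

**Theorem 4.** There is a constant $c=c(n)$ such that, for every Lagrange code and every high-rank candidate set, every linear-query scheme satisfies
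$$\frac DL\ \ge\ \frac n{n-K}\left(1-c\Big(\frac k\nu\Big)^{m}m^{cm/f}-c\,q^{-\rho}\right).$$

**Corollary 1.** Let the encoding be systematic and $n\le K+k$. There are constants $c_1,c_2>0$ depending only on $n$ such that, for all large $f$ and every high-rank set with $\mu\ge f^2/\ln f$, the linear-query gain satisfies
$$\Big(\frac k\nu\Big)^{\mu}f^{c_1\mu/f}+q^{-c_2f}\ \le\ \Gamma\ \le\ \Big(\frac k\nu\Big)^{\mu}f^{c_2\mu/f}+q^{-c_1f}.$$

*Proof.* The upper bound follows from Theorem 4, since $m\le f^g$ and $(\nu/k)^f=f^{O(\mu/f)}$. For the lower bound take $\tau=\lfloor\mu/(2f+1)\rfloor$. Then $\binom\mu\tau\ge2f\binom\mu{\tau-1}$ and $\binom\mu\tau\ge(2f)^\tau$. Hence $\Gamma_1\ge\frac12(k/\nu)^\mu(2f/k)^\tau$, and $\Gamma\ge(\Gamma_1+\Gamma_2)/2$. ∎

For the rest of the paper, fix a high-rank set and a linear-query scheme.

### A. From Entropy to Dimension

Let $\mathcal E$ be the dual of the space of univariate polynomials of degree less than $K$, and let $e_a\in\mathcal E$ be evaluation at $a$. Any $K$ of the $e_a$ form a basis. For $0\le r\le m$, let $P_r$ be the quotient of $P$ by the linear forms and by $\phi_1,\dots,\phi_r$.

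Let $\mathcal Q$ be the space of functions of one stripe $\ell$ spanned by the functions $p(\ell(a))$, with $p\in P$ and $a\in\mathbb F_q$.

**Lemma 2.** Every nonzero $u\in\mathcal Q$ satisfies $|\mathbb E\,\chi(u(\ell))|\le q^{-\rho}$. Moreover, $p(\ell(a))\mapsto e_a\otimes p$ defines a linear map $\mathcal Q\to\mathcal E\otimes P_0$.

*Proof.* This is the usual Cauchy–Schwarz argument for systems of linear forms [13]. By interpolation, $u$ is a linear function of $\ell$ plus $\sum_{j=1}^Kp_j(\ell(\alpha_j))$, with $p_j\in\operatorname{span}\{\phi_1,\dots,\phi_m\}$. If all $p_j$ vanish, the mean of $\chi(u)$ is zero. Otherwise, say $p_1\ne0$.

Split $\alpha_2,\dots,\alpha_K$ into $g$ sets of size $k-1$. Let $c_i(z)$ have degree less than $k$, vanish on the $i$-th set, and satisfy $c_i(\alpha_1)=1$. Replace $\ell$ by $\ell+\sum_ic_i(z)y_i$, where the $y_i$ are independent and $y_i$ is uniform on the $i$-th block of variables. This preserves the distribution of the stripe.

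For fixed $\ell$, the function $u$ becomes $p_1^\circ(y_1,\dots,y_g)$ plus terms that each omit some $y_i$. Applying Cauchy–Schwarz once in each $y_i$ removes those terms and gives
$$|\mathbb E_y\,\chi(u)|^{2^g}\le\mathbb E\,\chi(p_1^\circ)\le q^{-b/4}.$$
This proves the bound. It also shows that $u\ne0$ whenever some $p_j\neq0$. So the $p_j$ are unique, and $u\mapsto\sum_je_{\alpha_j}\otimes p_j$ is the required map. ∎

For a subspace $U\subseteq\mathcal Q^\beta$, let $\mathsf H(U)$ be the joint entropy of the sums $\sum_tu_t(\ell_t)$, $u\in U$. For $S\subseteq[\beta]$, let $d(U,S)$ be the dimension of the projection of $U$ onto the stripes *outside* $S$.

**Lemma 3.** $\mathsf H(U)\ge\min_S\{d(U,S)+\rho|S|\}-\varepsilon\beta$.

*Proof.* Call the minimum $h$. At most $q^{\dim U-h+\rho|S|}$ elements of $U$ have support $S$. By Lemma 2, the collision probability of the vector of sums is
$$q^{-\dim U}\sum_{u\in U}\prod_t|\mathbb E\,\chi(u_t(\ell_t))|^2\le q^{-h}\sum_Sq^{-\rho|S|}=q^{-h}(1+\varepsilon)^\beta .$$
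Shannon entropy is at least collision entropy, and $\log_q(1+\varepsilon)\le\varepsilon$. ∎

Thus compression can at best buy whole stripes at price $\rho$ each. We follow this quantity as candidates are removed and the price varies. Let $d_j(r,S)$ be the dimension of the image of $V_j$ in $P_r^{[\beta]\setminus S}$, and put
$$h_j(r,\lambda)=\mathbb E\min_S\{d_j(r,S)+\lambda|S|\}.$$
The expectation is over $Q_j$. By privacy, it does not depend on the desired candidate. It is nonincreasing in $r$ and nondecreasing in $\lambda$. Lemmas 2 and 3 give
$$\mathsf H(A_j\mid Q_j)\ge h_j(0,\rho)-\varepsilon\beta.\tag{2}$$

Next we show that any decoder is almost linear. Fix a desired $\phi_v$ and a realization of the queries. Let $U\subseteq\mathcal Q^\beta$ be spanned by all requested sums, and let $X$ be spanned by the desired values. Choose $S^*$ to minimize $d(U+X,S)+\rho|S|$. Recovery gives $\mathsf H(U)=\mathsf H(U+X)$, so
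$$D\ge\mathbb E\big[d(U+X,S^*)+\rho|S^*|\big]-\varepsilon\beta.\tag{3}$$

Recovery remains possible when the stripes in $S^*$ are fixed. The projections of $U$ and $U+X$ onto the other stripes therefore have equal entropy. For the second projection, the minimum in Lemma 3 is attained at the empty set. Hence
$$d(U+X,S^*)\le d(U,S^*)+\varepsilon\beta.\tag{4}$$
The same bound holds for the images under any linear map that ignores the stripes in $S^*$.

Let $s=\max_{v\in[m]}\mathbb E|S^*|$, and number the candidates so that $v=1$ attains the maximum. By (3), $\rho s\le D+\varepsilon\beta$.

### B. The Limiting Rate

**Lemma 4.** Let $V_1,\dots,V_n,Z$ be subspaces of a finite-dimensional space $Y$. Suppose $V_j\cap Z=0$ for all $j$, and $e_{\gamma_i}\otimes Z\subseteq\sum_je_{\alpha_j}\otimes V_j$ for all $i$. Then every $k$-set $I\subseteq[n]$ satisfies
$$\sum_{j\notin I}\dim V_j\ge K\dim Z .$$

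*Proof.* We count the zeros and poles of a determinant. For each $i$ and each vector $y$ in a basis of $Z$, write $e_{\gamma_i}\otimes y=\sum_je_{\alpha_j}\otimes v_j$ and form the column
$$y-(z-\gamma_i)\sum_j\frac{v_j}{z-\alpha_j}.$$
It vanishes to order at least $K$ at infinity, because $\gamma_i^ly=\sum_j\alpha_j^lv_j$ for $0\le l<K$. Shrinking the $V_j$, we may assume that they are spanned by the vectors $v_j$ used.

Let $\mathsf M(z)$ be the matrix of these columns, in a basis of $Y$ that extends a basis of $Z$. Let $\varrho$ be its rank over $\mathbb F_q(z)$, and let $\bar\varrho$ be the rank of the rows that represent $Y/Z$. Choose a nonzero $\varrho\times\varrho$ minor $\delta(z)$ that uses $\bar\varrho$ of those rows. It vanishes to order at least $K\varrho$ at infinity, and its poles lie among the $\alpha_j$.

Fix $a\in\mathbb F_q$. Put $V_{(a)}=V_j$ if $a=\alpha_j$, and $V_{(a)}=0$ otherwise. Factor $\mathsf M=\mathsf M_1\mathsf M_2$, where $\mathsf M_1$ has $\varrho$ columns, is regular at $a$, and has full column rank at $a$. Let $Y_a$ be the column space of $\mathsf M_1(a)$. Then $\delta$ is a minor of $\mathsf M_1$ times a minor of $\mathsf M_2$, and:

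- $\mathsf M_2$ has at most a simple pole at $a$. Its residue has rank at most $\dim(V_{(a)}\cap Y_a)$, since the residues of the columns of $\mathsf M$ lie in that intersection. The minor of $\mathsf M_2$ thus has a pole of at most this order.
- The $\bar\varrho$ selected rows of $\mathsf M_1(a)$ have rank at most $\varrho-\dim(Y_a\cap Z)$. The minor of $\mathsf M_1$ thus vanishes to order at least $(\bar\varrho-\varrho+\dim(Y_a\cap Z))^+$.

In particular, $\operatorname{ord}_a\delta\ge-\dim V_{(a)}$ for every $a$.

Now let $a=\gamma_i$. The columns that belong to $i$ are regular at $a$. Their values are $y$, or $y-v_j$ if $a=\alpha_j$, and they lie in $Y_a$. Hence $Z\subseteq Y_a+V_{(a)}$. This gives $\varrho\ge\dim Z$ and
$$\dim(Y_a\cap Z)\ge\dim Z-\dim V_{(a)}+\dim(V_{(a)}\cap Y_a).$$
Consequently, $\operatorname{ord}_a\delta\ge-\dim V_{(a)}+\bar\varrho-\varrho+\dim Z$ at these $k$ points. A nonzero rational function has as many poles as zeros, so
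$$\sum_j\dim V_j\ge K\varrho+k(\bar\varrho-\varrho+\dim Z)\ge K\dim Z+k\bar\varrho .$$

Finally, each $v_j$ either is a multiple of a residue at $\alpha_j$ or occurs in a value $y-v_j$ there. Thus $V_j\subseteq Y_{\alpha_j}+Z$. Since $V_j\cap Z=0$, we get $\dim V_j\le\bar\varrho$, and the lemma follows. ∎

*Proof of Theorem 3.* The bound $1-K/n+o(1)$ follows from Theorem 4, proved below, and $m\le f^g$. We prove the other bound.

Let $r<m$ and $\lambda\ge2$, and let $\phi_{r+1}$ be desired. Let $S_j$ attain the minimum in $h_j(r,\lambda)$, and put $S=S^*\cup\bigcup_jS_j$. Work in $Y=P_r^{[\beta]\setminus S}$, and let $Z_0\subseteq Y$ consist of the vectors whose entries are multiples of $\phi_{r+1}$.

By (4), a subspace of $Z_0$ of codimension at most $k\varepsilon\beta$ satisfies the inclusion required in Lemma 4. The image of $V_j$ meets $Z_0$ in dimension $d_j(r,S)-d_j(r+1,S)$. Pass to a further subspace that meets the sum of these intersections trivially. Lemma 4, averaged over $I$, gives
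$$\Big(1-\frac kn\Big)\sum_jd_j(r,S)\ge K\Big(\beta-k\varepsilon\beta-|S|-\sum_j\big(d_j(r,S)-d_j(r+1,S)\big)\Big).$$
Write $h=\sum_jh_j$. By the choice of $S$,
$$h(r,\lambda)\ge\mathbb E\sum_jd_j(r,S)+\lambda(\mathbb E|S|-s),\qquad h\Big(r+1,\frac\lambda{2n}\Big)\le\mathbb E\sum_jd_j(r+1,S)+\frac\lambda2\,\mathbb E|S| .$$
Combining these three inequalities,
$$\Big(1-\frac kn\Big)h(r,\lambda)\ge K\beta(1-k\varepsilon)-K\Big(h(r,\lambda)-h\Big(r+1,\frac\lambda{2n}\Big)\Big)-(K+1)\lambda s .$$

Apply this with $\lambda=\sqrt\rho/(2n)^r$ for $0\le r<N$, where $N=\min\{m,\lfloor\log_{2n}(\sqrt\rho/2)\rfloor\}$. The differences telescope, so one of them is at most $h(0,\sqrt\rho)/N$. By (2) and the bound on $s$,
$$(D+n\varepsilon\beta)\Big(1-\frac kn+\frac KN+\frac{K+1}{\sqrt\rho}\Big)\ge K\beta(1-k\varepsilon).$$
Since $N\to\infty$ and $\rho\to\infty$, we obtain $L/D\le(k/K)(1-k/n)+o(1)$. ∎

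### C. Reduction to $\nu$ Databases

We now begin the proof of Theorem 4. We may assume that $m$ exceeds any given constant, since otherwise the bound is trivial for large $c$. Then $f\ge m^{1/g}$ is also large. Put
$$L'=L-\varepsilon\beta-\frac{\rho s}{2n},\qquad d^*=\frac{L'}F,\qquad \lambda_r=\frac{\rho}{8n^2(2n)^{r-1}},\qquad x_j^{(r)}=d^*-h_j(r,\lambda_r).$$

We use the basic step of the coded retrieval converse [9]. Let $\phi_{r+1}$ be desired, let $I$ be a $K$-set, and let $S\subseteq[\beta]$. The image of $U+X$ in $\mathcal E\otimes P_r^{[\beta]\setminus S}$ has dimension at least
$$k(\beta-|S|)+\sum_{j\in I}d_j(r+1,S).\tag{5}$$
Indeed, the first term is the dimension of the image of $X$, which vanishes modulo $\phi_{r+1}$. The second term arises because the $e_{\alpha_j}$, $j\in I$, are independent.

Insert (5), with $r=0$ and $S=S^*$, into (3). Since $\rho-k-K\lambda_1\ge\rho/2$,
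$$D\ge L-\varepsilon\beta+\frac{\rho s}2+\sum_{j\in I}h_j(1,\lambda_1).$$
Averaging over $I$ and using the definition of $d^*$ gives
$$D\ge\frac nF(L-\varepsilon\beta)-\frac Kn\,G_1,\qquad G_1:=\sum_jx_j^{(1)}.\tag{6}$$
It remains to bound $G_1$. We may assume $G_1>0$.

Let $1\le r<m$ with $\lambda_r\ge2k$. Take minimizers $S_j$ for $h_j(r,\lambda_r)$ and put $S=S^*\cup\bigcup_jS_j$. By (4) and (5),
$$\sum_jh_j(r,\lambda_r)\ge L-\varepsilon\beta-\lambda_rs+(\lambda_r-k)\mathbb E|S|+\sum_{j\in I}\mathbb E\,d_j(r+1,S)\ge L'+\sum_{j\in I}h_j(r+1,\lambda_{r+1}).$$
Since $L'=(n-K)d^*$, this says that
$$\sum_{j\in I}x_j^{(r+1)}\ge\sum_{j\in[n]}x_j^{(r)}\quad\text{for every $K$-set }I.\tag{7}$$

Let $y=\max_jx_j^{(2)}$. By (7), we have $y\ge G_1/K$, every $x_j^{(2)}\ge-(K-1)y$, and $\sum_jx_j^{(2)}\ge y$. Each $x_j^{(r)}$ is nondecreasing in $r$. Averaging (7) shows that their sum grows by a factor of at least $n/K$ per step.

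Choose a constant $r_0$ with $(n/K)^{r_0-2}\ge n^3$. Then some $x_j^{(r_0)}$ is at least $n^2y$. Since $\nu\ge k+1$, there is a $\nu$-set $J$ that contains this index and all systematic databases. It satisfies
$$\sum_{j\in J}x_j^{(r_0)}\ge Ky\ge G_1.\tag{8}$$

### D. A Recursion Through All Candidates

Put $\lambda_*=\lambda_{r_0}=\Theta(f)$. For each query $Q_j$, fix a minimizer $S_j^0$ for $h_j(r_0,\lambda_*)$. For $r_0\le r\le m$ and $0\le\lambda\le\lambda_*$, define
$$G(r,\lambda)=\nu d^*-\sum_{j\in J}\mathbb E\min_{S\supseteq S_j^0}\{d_j(r,S)+\lambda|S|\}.$$
From now on, minimizers are taken among supersets of $S_j^0$. By (8) and monotonicity,
$$0<G_1\le G(r_0,\lambda_*)\le G(r,\lambda)\le\nu L.\tag{9}$$

Part (a) of the next lemma lowers the price by one per candidate, so it can be used only $O(f)$ times. Part (b) lowers the price by an arbitrarily small amount. In exchange it has an error term, which is evaluated at a *higher* price.

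**Lemma 5.** Let $r_0\le r<m$ and $1\le\lambda\le\lambda_*$.

(a) $G(r,\lambda)\le\frac k\nu\,G(r+1,\lambda-1)$.

(b) If $0<2\Delta\le\lambda$ and $\lambda+2\Delta\le\lambda_*$, then
$$G(r,\lambda)\le\frac k\nu\,G\Big(r+1,\lambda-\frac{2\Delta}\lambda\Big)+\frac{4\nu\lambda_*}\Delta\,G(r+1,\lambda+\Delta).$$

*Proof.* Let $\phi=\phi_{r+1}$ be desired, and fix the queries. Number $J$ as $1,\dots,\nu$. Unless stated otherwise, sums over $j$ run over $J$. We regard $V_j$ as its image in $P_r^\beta$, and a bar denotes reduction modulo $\phi$.

As in converses for secure storage [10], we give away the other $K-k$ databases. Let $\mathcal E'$ be the quotient of $\mathcal E$ by their evaluation functionals. It has dimension $k$. Any $k$ of the images $e'_j$ of the $e_{\alpha_j}$, $j\in J$, form a basis. So do the images of the $e_{\gamma_i}$, because $J$ contains all systematic databases.

Define
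$$\pi:\bigoplus_jV_j\to\mathcal E'\otimes P_r^{[\beta]\setminus S^*},\qquad \pi(p)=\sum_je'_j\otimes p_j ,$$
where the stripes in $S^*$ are dropped. Let $W$ be the image of $\pi$, and let $Z=\mathcal E'\otimes(\mathbb F_q\phi)^{[\beta]\setminus S^*}$. These are the images of $U$ and $X$.

*Step 1: the basic inequality.* Let $S_j$ be a minimizer at $(r,\lambda)$. Let $B_j\subseteq V_j$ consist of the vectors supported on $S_j$. Put $B=\pi(\bigoplus_jB_j)$ and $\sigma=\dim(B\cap Z)$. By (4),
$$\sum_jd_j(r,S_j)\ge\dim\frac WB\ge L-k|S^*|-\varepsilon\beta-\sigma+\dim\frac{W+Z}{B+Z}.\tag{10}$$

Let $\mathcal T_t=\operatorname{span}\{e'_j:t\in S_j\}$ for $t\notin S^*$, and let $\mathcal T_t=\mathcal E'$ for $t\in S^*$. Put $N=\sum_t\dim\mathcal T_t$. Since $B\subseteq\bigoplus_t\mathcal T_t\otimes P_r$, we have
$$\sigma\le N.\tag{11}$$

Fix a $k$-set $I\subseteq J$. Filter $\mathcal E'$ by the spans of initial segments of the basis $(e'_j)_{j\in I}$. Let $S'_j$ be the set of $t$ for which the intersection of $\mathcal T_t$ with this filtration grows when $e'_j$ is added. Then $S'_j\supseteq S_j$ and $\sum_{j\in I}|S'_j|=N$.

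Suppose $\sum_{j\in I}e'_j\otimes\bar p_j$ lies in $\bigoplus_t\mathcal T_t\otimes P_{r+1}$. Then its last nonzero component $\bar p_j$ is supported on $S'_j$. Counting dimensions along the filtration, the image of $\bigoplus_{j\in I}V_j$ in $\bigoplus_t(\mathcal E'/\mathcal T_t)\otimes P_{r+1}$ has dimension at least $\sum_{j\in I}d_j(r+1,S'_j)$. Since $B+Z$ vanishes in this quotient, that sum is a lower bound on the last term of (10).

Let $O_j$ be the set of stripes in $S_j$ that also lie in at least $k$ of the sets $S_i$ with $i>j$. Put $\omega=\sum_j|O_j|$. A stripe that lies in exactly $l$ of the sets $S_j$ contributes $(l-k)^+$ to $\omega$. If it is outside $S^*$, it contributes $\min\{l,k\}$ to $N$. Hence $\sum_j|S_j|\ge N+\omega-k|S^*|$, and
$$\sum_j\big(d_j(r,S_j)+\lambda|S_j|\big)\ge L-\varepsilon\beta-k(1+\lambda)|S^*|+\sum_{j\in I}d_j(r+1,S'_j)+\lambda N+\lambda\omega-\sigma.\tag{12}$$

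Use (11), take expectations, and average over $I$. We have $k(1+\lambda)\le2n\lambda_*\le\rho/(4n)$ and $L'=(\nu-k)d^*$. This gives (a).

*Step 2: a second bound on $\sigma$.* Put $\lambda'=\lambda+2\Delta$. Let $S_j^+$ be a minimizer at $(r+1,\lambda')$, and let $S^+=S^*\cup\bigcup_jS_j^+$. We claim that
$$\sigma\le\lambda'\omega+(k+\nu\lambda')|S^+|+\sum_j\big(d_j(r,S_j^+)-d_j(r+1,S_j^+)\big).\tag{13}$$

Let $\mathcal R=\{p\in\bigoplus_jB_j:\pi(p)\in Z\}$, so that $\sigma=\dim\pi(\mathcal R)$. For $j\in[\nu+1]$, let $\mathcal R_j$ consist of those $p\in\mathcal R$ for which $\bar p_i$ is supported on $S_i^+$ for all $i<j$.

Take $j\le\nu$, $p\in\mathcal R_j$, and $t\notin S^+$. Then $\sum_{i\ge j}e'_i\otimes\bar p_{i,t}=0$. Any $k$ of the $e'_i$ are independent, so $\bar p_{j,t}\ne0$ forces at least $k$ later terms to be nonzero. In that case $t\in O_j$. Thus $\bar p_j$ is supported on $S^+\cup O_j$.

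The map that restricts $\bar p_j$ to the complement of $S_j^+$ has kernel $\mathcal R_{j+1}$ on $\mathcal R_j$. Therefore
$$\dim(\mathcal R_j/\mathcal R_{j+1})\le d_j(r+1,S_j^+)-d_j(r+1,S^+\cup O_j)\le\lambda'(|S^+|+|O_j|),$$
where the last step uses the minimality of $S_j^+$.

For $p\in\mathcal R_{\nu+1}$, the restriction of $p_j$ to the complement of $S_j^+$ vanishes modulo $\phi$. It thus lies in a space of dimension $d_j(r,S_j^+)-d_j(r+1,S_j^+)$. These restrictions determine $\pi(p)$ outside $S^+$. On $S^+$, the space $Z$ has dimension at most $k|S^+|$. Adding these contributions proves (13).

*Step 3: averaging.* Put $\eta=\sum_j\mathbb E|S_j^+|$ and $G^+=G(r+1,\lambda+\Delta)$. Since $S_j^+\supseteq S_j^0$, (9) gives
$$\sum_j\mathbb E\,d_j(r,S_j^+)\le\sum_j\mathbb E\,d_j(r_0,S_j^0)\le\nu d^* .$$
By definition,
$$\sum_j\mathbb E\,d_j(r+1,S_j^+)=\nu d^*-G(r+1,\lambda')-\lambda'\eta .$$
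Evaluating the sets $S_j^+$ at the price $\lambda+\Delta$ gives $G^+\ge G(r+1,\lambda')+\Delta\eta$. Both terms on the right are nonnegative, so each is at most $G^+$. Taking expectations in (13), we obtain
$$\mathbb E\sigma\le\lambda'\,\mathbb E\omega+2n\lambda_*s+\frac{4\nu\lambda_*}\Delta G^+.\tag{14}$$

Let $\theta=2\Delta/\lambda\in(0,1]$, so that $(1-\theta)\lambda'\le\lambda$. Add $\theta$ times (11) to $1-\theta$ times (14):
$$\mathbb E\sigma\le\theta\,\mathbb EN+\lambda\,\mathbb E\omega+2n\lambda_*s+\frac{4\nu\lambda_*}\Delta G^+ .$$
Substitute this into the expectation of (12). The terms in $\omega$ cancel, and the sets $S'_j$ are charged the price $\lambda-\theta$. The total coefficient of $s$ is at most $4n\lambda_*\le\rho/(2n)$. Averaging over $I$ gives
$$\nu d^*-G(r,\lambda)\ge L'+\frac k\nu\big(\nu d^*-G(r+1,\lambda-\theta)\big)-\frac{4\nu\lambda_*}\Delta G^+ ,$$
which is (b). ∎

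### E. Completion of the Proof of Theorem 4

We may assume $\lambda_*\ge20$ and $m\ge\max\{10,r_0\}$. Define
$$\Delta(u)=\max\Big\{u-\frac{\lambda_*}2,\ \frac{\lambda_*}m\Big\},\qquad \kappa=2\ln(4\nu^2m^2),$$
$$w(\lambda)=\exp\Big(\kappa\int_\lambda^{\lambda_*}\frac{du}{\Delta(u)}\Big),\qquad \zeta=\frac k\nu\Big(e^{20\kappa/\lambda_*}+\frac1m\Big).$$
We show by downward induction on $r$ that
$$G(r,\lambda)\le\nu L\,w(\lambda)\,\zeta^{m-r}\qquad(r_0\le r\le m,\ 0\le\lambda\le\lambda_*).\tag{15}$$
For $r=m$ this follows from (9) and $w\ge1$. For $r<m$ there are three cases.

1. *$\lambda\le\lambda_*/4$.* Here $w(\lambda)\ge e^{\kappa m/4}\ge\nu^m$, and $\zeta\ge1/\nu$. So (9) suffices.

2. *$\lambda\ge3\lambda_*/5$.* Here $\Delta(u)\ge\lambda_*/20$ on $[\lambda-1,\lambda]$, so $w(\lambda-1)\le e^{20\kappa/\lambda_*}w(\lambda)$. Apply Lemma 5(a).

3. *$\lambda_*/4<\lambda<3\lambda_*/5$.* Put $\Delta=\Delta(\lambda)\le\lambda_*/10$, so that Lemma 5(b) applies. Then $\theta=2\Delta/\lambda\le8\Delta/\lambda_*\le\Delta/2$. The function $\Delta(\cdot)$ is 1-Lipschitz. It is therefore at least $\Delta/2$ on $[\lambda-\theta,\lambda]$ and at most $2\Delta$ on $[\lambda,\lambda+\Delta]$. Hence
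$$w(\lambda-\theta)\le e^{16\kappa/\lambda_*}w(\lambda),\qquad \frac{4\nu\lambda_*}\Delta\,w(\lambda+\Delta)\le4\nu m\,e^{-\kappa/2}w(\lambda)=\frac{w(\lambda)}{\nu m}.$$
These two estimates give (15).

Finally, $w(\lambda_*)=1$, $\kappa=O(\ln m)$, and $\lambda_*=\Theta(f)$. By (9) and (15),
$$G_1\le\nu L\Big(\frac k\nu\Big)^{m-r_0}e^{1+20\kappa m/\lambda_*}\le cL\Big(\frac k\nu\Big)^mm^{cm/f}.$$
Substituting into (6) proves Theorem 4. ∎
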